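# Duplication-free simulation of every multi-copy quantum neural network

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum neural network (QNN) acting on $M$ copies of a $d$-dimensional input computes a nonlinear function $\mathrm{tr}(O\rho^{\otimes M})$. A duplication-free network holds one copy at a time and leaves the nonlinearity to a classical processor. Such networks are universal, but the best general bound on the number of shots needed to replace the copies has been $O(d)$, the cost of learning a pure input completely. We break this barrier for every fixed $M$ and every bounded observable. For pure inputs, including amplitude-encoded data, $\tilde O(d^{1-1/M})$ adaptive single-copy shots suffice when $M\ge3$. For a given data distribution, one measurement strategy serves all $M$-copy networks. For arbitrary mixed inputs, we show that the optimal number of shots is $d^{1-\Theta(1/M)}$. The main tool is a de Finetti theorem: as seen by $M$ copies, every ensemble of pure states is a low-information mixture of Gaussian ensembles.

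## 1 Introduction

The expectation value of a quantum circuit is linear in its input state, so a QNN must obtain its nonlinearity elsewhere. Circuit-centric classifiers [1] and quantum circuit learning [2] obtain it by loading several copies of the input. Hou, Zhou, Li, Jin and Wang [3] proposed the duplication-free QNN (DQNN), which loads one copy and applies classical activation functions to measured expectation values. They proved that it is universal in $L^2$. Their proof does not bound the number of circuit repetitions, and they leave open how the complexity depends on the data. This raises the question of what it costs to remove the copies from an arbitrary multi-copy network.

The answer is known for special observables. Purity takes $\Theta(\sqrt d)$ single-copy shots [4]. The moment $\mathrm{tr}\rho^M$ can be estimated nonadaptively with $O(d^{1-1/M})$ shots [5]. In the work closest to this one, Liu [6] showed that its adaptive complexity is $\Theta(d^{h/(h+1)})$ with $h=\lceil\log_2M\rceil$, and extended this to weighted moments and overlaps. These algorithms rely on the structure of the cyclic permutation, which a trained network need not have. For a general observable, the best bound we know of is the $O(d)$ given by classical shadows [7].

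In this work we treat all observables. Theorem 1 gives the bound $\tilde O(d^{1-1/M})$ for pure inputs and for highly mixed inputs. Theorem 2 gives an explicit protocol with $\tilde O(d^{1-1/(4M-5)})$ shots for arbitrary inputs. Theorem 3 gives a lower bound $\tilde\Omega(d^{1-1/M})$, which matches Theorem 1 on highly mixed inputs and exceeds the complexity of moments for every $M\ge4$. For pure inputs our lower bound is smaller, and we do not prove that the exponent is optimal there.

## 2 Duplication-free protocols and their structure

An *$M$-copy network* is a function
$$f_O(\rho)=\mathrm{tr}(O\rho^{\otimes M}),\qquad O=O^\dagger,\quad\|O\|\le1,$$
of a state $\rho$ on $\mathbb C^d$, $d\ge2$. This covers any circuit on $M$ copies, with any ancillas and a readout in $[-1,1]$.

A *protocol with $N$ shots* has a quantum processor and a classical processor. The quantum processor receives $N$ copies of $\rho$, one at a time, and applies a POVM to each. It keeps no quantum information between shots. The classical processor chooses each POVM from the earlier outcomes and its own randomness. The *record* $Z$ is any function of these data. We thus keep the single-copy restriction of [3], but allow general measurements, feedback and general post-processing. We count shots, not gates or classical time.

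We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, $S$ for entropy and $D$ for relative entropy. Logarithms are natural. Implied constants may depend on $M$, and a tilde hides powers of $\log d$. Put
$$r=d^{1-1/M},$$
and call $\rho$ *diffuse* if $\|\rho\|\le1/r$.

We use the following facts about classical shadows [7]. Measure in a Haar-random basis, and from the outcome $v$ form $\hat\rho=(d+1)vv^\dagger-I$. Then for Hermitian $B$,
$$\mathbb E\hat\rho=\rho,\qquad \mathrm{Var}\,\mathrm{tr}(B\hat\rho)\le3\|B\|_F^2.\tag{1}$$
Consequently $O(\eta^{-2}\log(J/\eta))$ shots estimate any $J$ observables of Frobenius norm at most 1 to within $\eta$, with probability at least $1-\eta$.

## 3 Universality of duplication-free protocols

The following theorem is a quantitative form of universality.

**Theorem 1.** *Let $M\ge3$ and $0<\epsilon\le1/2$. Let $\mathcal C$ be either the class of pure states or the class of diffuse states. There is a constant $C_M$ such that the following hold with*
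$$N\le\epsilon^{-C_M}\,d^{1-1/M}\log^3d .$$

*(a) For every distribution $\mu$ on $\mathcal C$ there is an $N$-shot protocol that outputs the description of an $M$-copy state $\sigma_Z$ such that, for every $O$ with $\|O\|\le1$,*
$$\int\mathbb E\,\big|\mathrm{tr}(O\sigma_Z)-f_O(\rho)\big|^2\,d\mu(\rho)\le\epsilon^2 .$$

*(b) For every such $O$ there is an $N$-shot protocol whose output $\hat f\in[-1,1]$ satisfies $\mathbb E|\hat f-f_O(\rho)|^2\le\epsilon^2$ for all $\rho\in\mathcal C$.*

The protocol in (a) measures until it can no longer quickly improve its prediction of a *single* copy. We show that it can then predict every $M$-copy network.

For $\rho\sim\mu$, write $m=\mathbb E\rho$ and $m_Z=\mathbb E[\rho\mid Z]$. Call $\mu$ *$T$-stable* if, for every $n$, every $n$-shot protocol satisfies
$$\mathbb E\,D(m_Z\|m)\le n/T.\tag{2}$$
Fix $0<\delta\le1/2$ and set $T=\delta^{-K}r\log^2d$, where $K=K(M)$ is sufficiently large. We need four lemmas, which are proved in Appendix A. The first is an entropy argument of the kind used for de Finetti theorems in [8].

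**Lemma 1.** *For every $\mu$ there is a protocol with at most $\delta^{-1}T\log d$ shots after which the posterior is $T$-stable with probability at least $1-\delta$.*

Next we introduce side information that is used only in the analysis. Let $y$ be a random variable with conditional law $P_\rho$. We say that $y$ has *size $H$* if some probability measure $P_*$ satisfies $\int(dP_\rho/dP_*)^2dP_*\le e^H$ for all $\rho$.

**Lemma 2 (Gaussian de Finetti theorem).** *Let $\rho=\psi\psi^\dagger$ be any random pure state, with the phase of $\psi$ fixed as a function of $\rho$. Let $h=h(\rho)\in\{\pm1\}$. There is a variable $y$ of size $O(\delta^{-4}r\log d)$ that determines $h$ and has the following property. With $\varphi=\mathbb E[\psi\mid y]$, there is a matrix $C=C(y)$ such that*
$$0\preceq C\preceq m_y-\varphi\varphi^\dagger,\qquad\|C\|\le1/r,$$
*and, for $1\le k\le M$,*
$$\mathbb E_y\Big\|\mathbb E[\rho^{\otimes k}\mid y]-\mathbb E_\zeta(\zeta\zeta^\dagger)^{\otimes k}\Big\|_1=O(\delta).\tag{3}$$
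*Here $\zeta-\varphi$ is a centered circular complex Gaussian vector with covariance $C$.*

The variable $y$ consists of noisy linear observations of $\psi$, as in stochastic localization [9, 10]. Those works bound the conditional covariance. Lemma 2 also controls all higher cumulants in trace norm. Single-copy measurements have no phase reference, so they do not give access to $y$. The next two lemmas show that a stable prior does not need it.

**Lemma 3.** *If $\mu$ is $T$-stable and $y$ has size $O(\delta^{-4}r\log d)$, then $\mathbb E\|m_y-m\|_F=O(\delta)$.*

**Lemma 4.** *Let $\mu$ be $T$-stable, let $y$ be jointly distributed with $\rho$, and let $Q$ be a fixed projector. Suppose that $A=A(y)$ satisfies*
$$0\preceq A\preceq Qm_yQ,\qquad\|A\|\le1/r,\qquad\mathbb E\,|\mathrm{tr}A-\mathrm{tr}(Qm)|=O(\delta).$$
*Then for every $h=h(y)\in[-1,1]$ and $1\le k\le M$,*
$$\big\|\mathbb E[(h-\mathbb Eh)A^{\otimes k}]\big\|_1=O(\sqrt\delta).$$

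**Proof of Theorem 1.** Take $\delta=c\epsilon^4$ for a small constant $c$. If $r^{-1/2}>\delta$, then $d\le\delta^{-3}$ and single-copy tomography fits within the budget. So assume $r^{-1/2}\le\delta$.

We claim that every $T$-stable prior on $\mathcal C$ satisfies
$$\mathrm{Var}\,f_O(\rho)=O(\sqrt\delta)\quad\text{for all }O.\tag{4}$$
Let $h\in\{\pm1\}$ be the sign of $f_O-\mathbb Ef_O$, and put $\Delta=\mathbb E[(h-\mathbb Eh)\rho^{\otimes M}]$. Then
$$\mathrm{Var}\,f_O\le2\,\mathbb E|f_O-\mathbb Ef_O|=2\,\mathrm{tr}(O\Delta)\le2\|\Delta\|_1 .$$
For diffuse states, Lemma 4 with $y=A=\rho$ and $Q=I$ proves (4).

For pure states, take $y,\varphi,C$ from Lemma 2. We have $\|C\|_F\le r^{-1/2}\le\delta$. Together with Lemma 3 and the case $k=1$ of (3), this gives
$$\mathbb E\|\varphi\varphi^\dagger-m\|_F=O(\delta).\tag{5}$$
Two independent samples of $\varphi\varphi^\dagger$ are therefore at expected Frobenius distance $O(\delta)$. Their difference has rank at most two, so the same holds in trace norm. Hence some fixed vector $\varphi_0$ satisfies
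$$\mathbb E\|\varphi\varphi^\dagger-\varphi_0\varphi_0^\dagger\|_1=O(\delta).\tag{6}$$

Choose a unit vector $v$ with $\varphi_0\in\mathbb Cv$, and set $Q=I-vv^\dagger$ and $A=QCQ$. Then $\|C-A\|_1\le3/r$. Using (3), (6) and (5) in turn, the quantities
$$\mathrm{tr}A,\qquad1-|\varphi|^2,\qquad1-|v^\dagger\varphi|^2,\qquad\mathrm{tr}(Qm)$$
differ by $O(\delta)$ in expected absolute value. Thus $A$ satisfies the hypotheses of Lemma 4.

Since $y$ determines $h$, we may replace $\rho^{\otimes M}$ in $\Delta$ by $\mathbb E[\rho^{\otimes M}\mid y]$. By (3), we may then replace it by the Gaussian moment at a cost of $O(\delta)$. Wick's formula expresses that moment as a sum of $O(1)$ terms
$$\pi\big[(\varphi\varphi^\dagger)^{\otimes(M-k)}\otimes C^{\otimes k}\big]\pi',$$
where $\pi,\pi'$ permute tensor factors. Replacing $\varphi$ by $\varphi_0$ and $C$ by $A$ costs another $O(\delta)$. The term with $k=0$ is now constant and contributes nothing to $\Delta$. By Lemma 4, every other term contributes $O(\sqrt\delta)$. This proves (4).

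For (a), run the protocol of Lemma 1 and output $\sigma_Z=\mathbb E[\rho^{\otimes M}\mid Z]$. The mean squared error is the expected posterior variance, which is at most $O(\sqrt\delta)+\delta\le\epsilon^2$.

For (b), fix a finite net of $\mathcal C$. The vectors of mean squared errors on this net that $N$-shot protocols can achieve form a convex set. By (a), for every probability vector on the net, some member of this set has average at most $\epsilon^2$. By the separating hyperplane theorem, some member has all coordinates at most $2\epsilon^2$. The error of any such protocol is $O(N)$-Lipschitz in $\rho$ in trace norm. A sufficiently fine net therefore gives error at most $3\epsilon^2$ on all of $\mathcal C$. Rescaling $\epsilon$ completes the proof. ∎

## 4 Shot complexity for duplication-free protocols

A sublinear number of shots suffices even without a promise on the input.

**Theorem 2.** *Let $M\ge2$ and $0<\epsilon\le1/2$. For every $O$ with $\|O\|\le1$ there is an explicit protocol with*
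$$O\big(d^{\,1-1/(4M-5)}(\epsilon^{-1}\log d)^{C_M}\big)$$
*shots that estimates $f_O(\rho)$ to within $\epsilon$, with probability at least $2/3$, for every state $\rho$.*

The protocol inserts classical shadows into $M-1$ arguments of $O$ and a learned state into the last. It then corrects the error by inclusion–exclusion, using networks with fewer copies. The proof is in Appendix B. The next theorem, proved in Appendix C, shows that the exponent must approach 1 at this rate.

**Theorem 3.** *For every $M\ge2$ and all sufficiently large $d$ there is an $M$-copy projector $O$ with the following property. Estimating $f_O$ to within $1/5$ with probability $2/3$ requires $\Omega(d^{1-1/M}/\log d)$ shots on diffuse states, and $\Omega(d^{1/2-1/(2M)})$ shots on pure states.*

Table 1 compares the bounds. Removing duplication divides the number of data qubits by $M$. In the worst case it costs exponentially many shots in the number of qubits, but always polynomially fewer than $d$.

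| Method | Inputs | Data qubits | Shots sufficient | Shots necessary |
|---|---|---|---|---|
| $M$-copy network | all | $Mn$ | $O(1)$ | |
| Classical shadows [7] | all | $n$ | $O(d)$ | |
| Theorems 2, 3 | all | $n$ | $\tilde O(d^{1-1/(4M-5)})$ | $\tilde\Omega(d^{1-1/M})$ |
| Theorems 1, 3 | diffuse | $n$ | $\tilde O(d^{1-1/M})$ | $\tilde\Omega(d^{1-1/M})$ |
| Theorems 1, 3 | pure | $n$ | $\tilde O(d^{1-1/M})$ | $\Omega(d^{1/2-1/(2M)})$ |

*Table 1. Worst-case cost of evaluating an $M$-copy network to constant accuracy, for fixed $M\ge3$ and $d=2^n$.*

## 5 Applications

We first consider classification. Suppose that an $M$-copy classifier [1] has constant margin on amplitude-encoded data. By Theorem 1(b) and Chebyshev's inequality, a duplication-free protocol reproduces its label with high probability from $\tilde O(d^{1-1/M})$ shots. If the data distribution is known, part (a) allows the measurements to be made before the classifier is specified. The guarantee then holds on average over the data, for each classifier chosen independently of the record.

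Next we consider property testing. The acceptance probability of an $M$-copy tester is a function $f_O$, and estimating it to within $1/7$ reproduces the tester's decision. By Theorem 2, every property of quantum states that is testable with a constant number of copies is testable with $O(d^{1-c})$ single-copy shots, for some $c>0$.

Finally, single-copy pseudorandomness implies multi-copy randomness. Let $N$ be as in Theorem 1, and let $\mu$ be an ensemble of pure states. Suppose that every $N$-shot protocol accepts $\mu$ and the Haar ensemble with probabilities that differ by at most $\epsilon$. Then
$$\big\|\mathbb E_\mu\rho^{\otimes M}-\mathbb E_{\rm Haar}\rho^{\otimes M}\big\|_1\le4\epsilon,$$
so $\mu$ is an approximate $M$-design. To see this, let $O$ be the sign of the difference, apply Theorem 1(b), and accept with probability $(1+\hat f)/2$.

## 6 Conclusion

Every constant-copy QNN can be made duplication-free with a number of shots that is sublinear in the dimension. The worst-case exponent is $1-\Theta(1/M)$. For $M\ge3$ it is at most $1-1/M$ on pure inputs and exactly $1-1/M$ on diffuse inputs. We expect $1-1/M$ to be the exact exponent for pure and for arbitrary inputs as well, but both statements remain open. The protocol of Theorem 1 comes from an existence argument, and an efficient implementation for structured networks is a further open problem.

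## References

[1] M. Schuld, A. Bocharov, K. Svore and N. Wiebe, Circuit-centric quantum classifiers, Phys. Rev. A 101, 032308 (2020).

[2] K. Mitarai, M. Negoro, M. Kitagawa and K. Fujii, Quantum circuit learning, Phys. Rev. A 98, 032309 (2018).

[3] X. Hou, G. Zhou, Q. Li, S. Jin and X. Wang, A universal duplication-free quantum neural network, arXiv:2106.13211.

[4] S. Chen, J. Cotler, H.-Y. Huang and J. Li, Exponential separations between learning with and without quantum memory, FOCS 2021.

[5] Z. Li, D. Chen, D. Qin, Y. Yang and Y. Zhou, Quantum nonlinear properties from a single measurement setting, arXiv:2605.09958.

[6] Z. Liu, Optimal single-copy estimation of quantum state moments: the power of adaptivity, arXiv:2609.37781.

[7] H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. 16, 1050 (2020).

[8] F. Brandão and A. Harrow, Quantum de Finetti theorems under local measurements with applications, STOC 2013.

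[9] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probab. Theory Relat. Fields 176 (2020).

[10] A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, IEEE Trans. Inf. Theory 68 (2022).

[11] P. Hausladen and W. Wootters, A "pretty good" measurement for distinguishing quantum states, J. Mod. Opt. 41, 2385 (1994).

[12] J. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015).

[13] S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak, Online learning of quantum states, NeurIPS 2018.

[14] S. Bubeck, Convex optimization: algorithms and complexity, Found. Trends Mach. Learn. 8 (2015), Sections 4.3 and 6.1.

[15] P. Hayden, D. Leung, P. Shor and A. Winter, Randomizing quantum states: constructions and applications, Commun. Math. Phys. 250, 371 (2004).

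[16] R. Vershynin, High-Dimensional Probability, Cambridge University Press (2018), Lemma 5.3.2.

[17] M. Marcus, The permanent analogue of the Hadamard determinant theorem, Bull. Amer. Math. Soc. 69 (1963).

## Appendix A: The proofs of Lemmas 1–4

### A.1 Lemma 1

Note that $\mathbb ED(m_Z\|m)=S(m)-\mathbb ES(m_Z)$. While the current posterior is not $T$-stable, run a protocol that violates (2) and condition on its record. Coarse-graining a record to finitely many values changes the left side of (2) arbitrarily little, so all these records may be taken finite.

The entropy of the posterior mean plus $1/T$ times the number of shots used is a nonnegative supermartingale. It starts at no more than $\log d$. The expected total number of shots is therefore at most $T\log d$. By Markov's inequality, the procedure ends within the stated budget with probability at least $1-\delta$. Abort it if it would exceed the budget. ∎

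### A.2 Lemma 2

Identify $\mathbb C^d$ with $\mathbb R^{2d}$. Put $t=r/\delta^2$ and $Y_i=\sqrt t\,\psi+g_i$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^{2d}$. Let $y_i=(h,Y_1,\dots,Y_i)$. Against the law $P_*$ of a uniform sign and pure noise, the second moment of the likelihood ratio is $2e^{it}$. So $y_i$ has size $it+\log2$.

*A step at which the moments change little.* Let $\tilde\psi=(1,\psi)/\sqrt2\in\mathbb C^{d+1}$ and $\omega_i=\mathbb E[(\tilde\psi\tilde\psi^\dagger)^{\otimes M}\mid y_i]$. These density matrices form a martingale, so
$$\sum_i\mathbb ED(\omega_{i+1}\|\omega_i)=\sum_i\mathbb E\big[S(\omega_i)-S(\omega_{i+1})\big]\le M\log(d+1).$$
By Pinsker's inequality, some $i\le2M\delta^{-2}\log(d+1)$ satisfies $\mathbb E\|\omega_{i+1}-\omega_i\|_1\le\delta$. Set $y=y_i$ and $y^+=y_{i+1}$. Then $y$ has the required size.

For $0\le p,q\le M$, consider the $d^p\times d^q$ matrix
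$$R_{pq}(y)=\mathbb E[\psi^{\otimes p}(\psi^\dagger)^{\otimes q}\mid y].$$
It has trace norm at most 1, and it equals $2^M$ times a block of $\omega_i$. Hence $\mathbb E\|R_{pq}(y^+)-R_{pq}(y)\|_1=O(\delta)$.

Let $\kappa_{pq}(y)$ be the conditional joint cumulant of $p$ copies of $\psi$ and $q$ copies of $\bar\psi$, arranged as a matrix of the same shape. The moment–cumulant formulas express each of the families $R$ and $\kappa$ as linear combinations of $O(1)$ tensor products of members of the other. In these products, row factors are permuted only among rows, and column factors only among columns. The trace norm is invariant under such permutations and multiplicative under tensor products. So all cumulants have trace norm $O(1)$, and
$$\mathbb E\|\kappa_{pq}(y)-\bar\kappa_{pq}\|_1=O(\delta),\qquad\bar\kappa_{pq}:=\mathbb E[\kappa_{pq}(y^+)\mid y].\tag{7}$$

*The averaged cumulants are small.* Condition on $y$ and write $Y=Y_{i+1}$. Observing $Y$ tilts the law of $\psi$ by $\exp(\sqrt t\,\langle Y,\psi\rangle_{\mathbb R})$. Let $a(Y)$ be the mean of the tilted law and $K_n(Y)$ its $n$-th real cumulant tensor. Differentiating the log-partition function gives
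$$\nabla^{n-1}a=t^{(n-1)/2}K_n .$$
For fixed $\psi$, the function $g\mapsto a(\sqrt t\,\psi+g)$ has bounded derivatives of every order, and $|a|\le1$. Parseval's identity for its Hermite expansion reads
$$\sum_{j\ge0}\frac{\|\mathbb E_g\nabla^ja\|_F^2}{j!}=\mathbb E_g|a|^2\le1 .$$
Averaging over $\psi$ and using Jensen's inequality gives $\|\mathbb E[K_n\mid y]\|_F^2\le(n-1)!\,t^{1-n}$.

Passing to complex coordinates costs a factor of at most $2^n$ in this bound. The rank of $\bar\kappa_{pq}$ is at most $d^{\min(p,q)}$. Thus for $n=p+q\ge2$,
$$\|\bar\kappa_{pq}\|_1^2=O\big(\delta^2\,d^{\min(p,q)}\,r^{1-n}\big).$$
Since $M\ge3$, we have $r\ge d^{2/3}$. So $d^{\min(p,q)}\le r^{n-1}$ unless $(p,q)=(1,1)$. Indeed, this is trivial if $\min(p,q)=0$. For $n=3$ it follows from $d\le r^2$, and for $n\ge4$ from $d^{n/2}\le r^{3n/4}\le r^{n-1}$. By (7), every cumulant $\kappa_{pq}(y)$ of order at least two, except $\kappa_{11}(y)$, has expected trace norm $O(\delta)$.

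*The covariance.* Set $C=\bar\kappa_{11}$. The law of total covariance gives $0\preceq C\preceq\kappa_{11}(y)=m_y-\varphi\varphi^\dagger$. For a unit vector $v$, the number $v^\dagger Cv$ is the least mean squared error, conditional on $y$, of estimating $v^\dagger\psi$ from $y^+$. The estimator $v^\dagger Y/\sqrt t$ has error $2/t\le1/r$, so $\|C\|\le1/r$.

Finally, expand $R_{kk}(y)$ in cumulants. Replace $\kappa_{11}(y)$ by $C$, and all other cumulants of order at least two by zero. The expected change in trace norm is $O(\delta)$. The result is Wick's formula for $\mathbb E_\zeta(\zeta\zeta^\dagger)^{\otimes k}$. ∎

### A.3 Lemma 3

Let $H$ be the size of $y$, and put $\eta=\delta^2$. Define
$$s(y,\rho)=\mathrm{tr}\big(m_y(\rho-m)\big)\in[-1,1],\qquad\bar s(\rho)=\int s(y,\rho)\,dP_\rho(y).$$
Then $\mathbb E\bar s=\mathbb E\|m_y-m\|_F^2$. The set $\{y:s(y,\rho)\ge\bar s(\rho)-\eta\}$ has $P_\rho$-measure at least $\eta/3$. By Cauchy–Schwarz, it has $P_*$-measure at least $\eta^2e^{-H}/9$.

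Consider the following protocol. Draw $J=\lceil9e^H\eta^{-3}\rceil$ independent samples $y^{(j)}$ from $P_*$. For each $\rho$, one of them lies in the above set with probability at least $1-\eta$. Since $\|m_{y^{(j)}}\|_F\le1$, classical shadows estimate all the scores $s(y^{(j)},\rho)$ to within $\eta$, with probability at least $1-\eta$, from
$$n=O\big(\eta^{-2}(H+\log(1/\eta))\big)$$
shots. Let $B$ be the matrix $m_{y^{(j)}}$ with the largest estimated score, and let the record $Z$ contain $B$.

With probability at least $1-2\eta$, the true score of $B$ is at least $\bar s(\rho)-3\eta$. Pinsker's inequality and (2) now give
$$\mathbb E\bar s-7\eta\le\mathbb E\,\mathrm{tr}\big(B(m_Z-m)\big)\le\mathbb E\|m_Z-m\|_1\le\sqrt{2n/T}\le\eta .$$
The last step holds because $K$ is large. Hence $\mathbb E\|m_y-m\|_F^2\le8\delta^2$. ∎

### A.4 Lemma 4

*A tail bound.* Let $F\succeq0$ be a random matrix, independent of $\rho$, with law $\nu$. Assume that
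$$\mathbb EF\preceq I,\qquad\|F\|\le U,\qquad\mathrm{tr}(Fm)\le1,\tag{8}$$
where $U\ge1$. Write $X=\mathrm{tr}(F\rho)$ and $x=\mathrm{tr}(Fm)$. We claim that for $\delta\le b\le U$,
$$p(b):=\Pr[X-x\ge b]=O\Big(\frac{U^2\log T}{\delta^2\,T\,b^3}\Big).\tag{9}$$

To prove this, measure one copy with the POVM that has elements $F\,\nu(dF)$ and $I-\mathbb EF$. Stop if the last outcome occurs. On the other outcomes, the joint law of the state and the outcome is $X\,\mu(d\rho)\,\nu(dF)$. The event $X-x\ge b$ therefore has probability at least $b\,p(b)$ in this experiment.

After an outcome $F$, measure $\{F/U,\,I-F/U\}$ on $n$ further copies. Let $\hat X$ be $U$ times the frequency of the first outcome, and let $E$ be the event $\hat X\ge x+b/2$. When $X\le x+b$, the variance per shot is at most $UX\le2Ub/\delta$. Bernstein's inequality and monotonicity in $X$ show that we can choose $n+1=O(U\log T/(\delta b))$ so that, conditional on $\rho$ and $F$,
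$$\Pr[E]\le1/T\ \text{ if }X\le x+b/4,\qquad\Pr[E]\ge1/2\ \text{ if }X\ge x+b .$$

Let $Z$ record the first outcome and whether $E$ occurred. Put $\lambda=\delta/4$. Apply monotonicity of relative entropy under the binary measurement above, followed by the variational formula for classical relative entropy:
$$D(m_Z\|m)\ge\frac\lambda U\,\mathrm{tr}(Fm_Z)-\log\Big(1+\frac xU(e^\lambda-1)\Big)\ge\frac\lambda U\Big(\mathbb E[X\mid Z]-x-\frac b4\Big).$$
The second step uses $e^\lambda-1\le\lambda+\lambda^2$, $x\le1$ and $\lambda\le b/4$. Use this bound on $E$, and $D\ge0$ elsewhere. Then (2) gives
$$\frac{n+1}T\ge\frac\lambda U\,\mathbb E\Big[\mathbf 1_E\Big(X-x-\frac b4\Big)\Big]\ge\frac\lambda U\Big(\frac38\,b^2p(b)-\frac{1+b/4}T\Big).$$
Rearranging proves (9).

Now take $U=d/(\delta r)$, so that $U^{M-1}=\delta^{1-M}r$. Since $M\ge3$, integrating (9) gives, for independent $F$ and $\rho$,
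$$\mathbb E(X-x)_+^M\le\delta^M+O\Big(\frac{U^{M-1}\log T\,\log(U/\delta)}{\delta^2T}\Big)\le2\delta^M.\tag{10}$$

*Application to the pretty good measurement* [11]. On the range of $Q$, let $\tau=QmQ+\delta Q/d$. Let $A'$ be a copy of $A$ that is independent of $(\rho,y)$, and put
$$F=\tau^{-1/2}A'\tau^{-1/2},$$
extended by zero. We have $\mathbb EA'\preceq\tau$, $\|A'\|\le1/r$ and $\mathrm{tr}(Fm)\le\mathrm{tr}(F\tau)=\mathrm{tr}A'\le1$. So (8) holds with our choice of $U$.

Let $G=\mathrm{tr}(FA)\ge0$. Since $A\preceq Qm_yQ$, we have $G\le\mathbb E[X\mid y,F]$. Jensen's inequality and (10) give $\mathbb E(G-\mathrm{tr}A')_+^M\le2\delta^M$. Consequently, for $k\le M$,
$$\mathbb E\big(G^k-(\mathrm{tr}A')^k\big)_+=O(\delta).\tag{11}$$

Put $\theta=\tau^{\otimes k}$. For Hermitian matrices on its support, define the inner product $\langle V,W\rangle=\mathrm{tr}(V\theta^{-1/2}W\theta^{-1/2})$. Hölder's inequality with exponents $(4,2,4)$ gives $\|V\|_1^2\le\mathrm{tr}\,\theta\cdot\langle V,V\rangle$. Consider
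$$\Gamma=\langle A^{\otimes k}-\theta,\;A'^{\otimes k}-\theta\rangle=G^k-(\mathrm{tr}A')^k-(\mathrm{tr}A)^k+(\mathrm{tr}\,\tau)^k .$$
By (11) and the hypothesis on $\mathrm{tr}A$, we have $\mathbb E\Gamma_+=O(\delta)$. Also $\mathbb E\Gamma\ge0$, because it is a squared norm. Hence $\mathbb E|\Gamma|=O(\delta)$.

The matrix in the lemma equals $V=\mathbb E[(h-\mathbb Eh)(A^{\otimes k}-\theta)]$. It satisfies $\langle V,V\rangle\le4\,\mathbb E|\Gamma|=O(\delta)$. Since $\mathrm{tr}\,\theta\le2^M$, the lemma follows. ∎

## Appendix B: The proof of Theorem 2

For a $j$-copy observable, write $O(X_1,\dots,X_j)=\mathrm{tr}[O(X_1\otimes\dots\otimes X_j)]$. Inserting Hermitian matrices into only some arguments leaves a Hermitian observable on the other copies. Inserting a state does not increase the operator norm. Fix $n\ge d^{2/3}$, and put $u=\max(1,d/n)$ and $L=\log(2d)$.

*Inserting shadows.* Let $\bar\rho$ be the average of $n$ independent shadows, and let $\|O\|\le1$. For one shadow, $O(\hat\rho,\cdot)$ has norm at most $2d+1$, and its mean has norm at most 1.

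By (1), every complex matrix $B$ satisfies $\mathbb E|\mathrm{tr}(B\hat\rho)|^2\le4\|B\|_F^2$. Apply this to each coordinate of $O(\hat\rho,\cdot)w$, for a unit vector $w$. This gives
$$\mathbb E|O(\hat\rho,\cdot)w|^2\le4\|O(I\otimes w)\|_F^2\le4d .$$
The matrix Bernstein inequality [12] bounds the expected norm of a sum of independent centered Hermitian matrices in dimension at most $d^M$ by $O(\sqrt{vL}+RL)$. Here $v$ is the norm of the total variance and $R$ bounds each term. Therefore
$$\mathbb E\|O(\bar\rho,\cdot)\|=O(uL).\tag{12}$$

*Learning the last argument.* Let $O$ act on $j\ge2$ copies, with $\|O\|\le1$. We claim that $n$ shots produce a state $\sigma$ with
$$\mathbb E\,\mathcal R(\sigma)=O(L^{3/2}n^{-1/2}),\qquad\mathcal R(\sigma):=d^{1-j}\|O(\cdot,\dots,\cdot,\sigma-\rho)\|_F^2.\tag{13}$$
We use online learning of quantum states [13]. Write $O=\sum_\alpha e_\alpha\otimes O_\alpha$, where $(e_\alpha)$ is an orthonormal Hermitian basis for the first $j-1$ copies. Let
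$$B=d^{(1-j)/2}\sum_\alpha g_\alpha O_\alpha$$
with independent standard Gaussians $g_\alpha$. Then $\mathcal R(\sigma)=\mathbb E(\mathrm{tr}\,B(\sigma-\rho))^2$ and $\mathbb EB^2=d^{1-j}\,\mathrm{tr}_{1,\dots,j-1}(O^2)\preceq I$. The Gaussian series bound $\Pr[\|B\|\ge s]\le2de^{-s^2/2}$ from [12] gives $\mathbb E\|B\|^4=O(L^2)$.

Draw $B$ and measure it on one copy, with outcome $b$. Then $2(\mathrm{tr}(B\sigma)-b)B$ is an unbiased estimate of $\nabla\mathcal R(\sigma)$. Its expected squared operator norm is at most $V=O(L^2)$. With such estimates, $n$ steps of stochastic mirror descent minimize a convex function on density matrices to expected error $O(\sqrt{V\log d/n})$ [14]. Since $\mathcal R(\rho)=0$, this proves (13).

*Induction.* We show the following for each $j\le M$ and each constant $\beta>0$. With $O(n)$ shots, every $j$-copy network can be estimated with failure probability at most $\beta$ and error
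$$O\big(L^{c_j}\,u^{\,j-3/2}\,n^{-1/4}\big).\tag{14}$$
The implied constants may depend on $\beta$.

For $j=1$, direct measurement has error $O(n^{-1/2})$. This is within (14), because $u\le\sqrt n$.

For $j\ge2$, use separate shots to obtain shadow averages $\bar\rho_1,\dots,\bar\rho_{j-1}$ and a state $\sigma$ as in (13). By multilinearity,
$$W:=O(\rho-\bar\rho_1,\dots,\rho-\bar\rho_{j-1},\rho-\sigma)=f_O(\rho)+\sum_{\emptyset\ne J\subseteq\{1,\dots,j\}}(-1)^{|J|}\,\mathrm{tr}\big(O_J\,\rho^{\otimes(j-|J|)}\big).$$
Here $O_J$ is obtained by inserting the known matrices into the arguments in $J$.

The errors $\rho-\bar\rho_i$ are independent and centered. By (1), each has covariance at most $3/n$ in every unit direction. Hence
$$\mathbb EW^2\le(3d/n)^{j-1}\,\mathbb E\mathcal R(\sigma)=O(L^{3/2}u^{j-1}n^{-1/2}).$$
Since $(j-1)/2\le j-3/2$, Markov's inequality puts $|W|$ within (14), except with probability $\beta/3$.

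Repeated use of (12) and Markov's inequality shows that $\|O_J\|=O((uL)^{|J|})$ for all $J$, except with probability $\beta/3$. The term with $|J|=j$ is known exactly. Estimate every other term on fresh copies, by applying the induction hypothesis to $O_J/\|O_J\|$ with failure probability $2^{-j}\beta/3$. Each resulting error is
$$O\big((uL)^{|J|}\,L^{c_{j-|J|}}\,u^{\,j-|J|-3/2}\,n^{-1/4}\big),$$
which is within (14) for a suitable $c_j$. The negative of the estimated sum is the desired estimate of $f_O(\rho)$.

Finally, take $j=M$ and $\beta=1/3$. At $n_0=d^{1-1/(4M-5)}\ge d^{2/3}$ we have $(d/n_0)^{M-3/2}n_0^{-1/4}=1$. So for $n\ge n_0$, the error (14) is $O(L^{c_M}(n_0/n)^{1/4})$. Taking $n$ to be a large constant times $n_0(L^{c_M}/\epsilon)^4$ proves the theorem. ∎

## Appendix C: The proof of Theorem 3

We hide the state in one of a list of random subspaces, in the spirit of the locking constructions of [15]. Put $R=\lceil r\rceil$ and $J=\lfloor d/(200\cdot2^MM!)\rfloor$. Let $\Pi_1,\dots,\Pi_J$ be independent Haar-random projectors of rank $R$, with ranges $V_j$, and set $\rho_j=\Pi_j/R$. These states and $I/d$ are diffuse.

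Let $O$ project onto the span of the spaces $V_j^{\otimes M}$. Its rank is at most $J(2r)^M\le d^M/(200\,M!)$. Thus $f_O=1$ on every state supported in some $V_j$, while $f_O(I/d)\le1/200$.

*One shot.* For a unit vector $v$, put $\ell_j(v)=(d/R)|\Pi_jv|^2$. Concentration of random projections [16] gives
$$\Pr\big[|\sqrt{\ell_j(v)}-1|\ge s\big]\le2e^{-cRs^2}.$$
Hence $\mathbb E\exp\big(c'r(\sqrt{\ell_j(v)}-1)^2\big)\le2$ for a constant $c'>0$.

Apply the exponential Markov inequality to the sum over $j$. Then take a union bound over a $1/d$-net of the unit sphere, of size at most $(3d)^{2d}$. Moving $v$ to the net changes each $\sqrt{\ell_j(v)}$ by at most $r^{-1/2}$. We can therefore fix the projectors so that
$$\frac1J\sum_j\big(\sqrt{\ell_j(v)}-1\big)^2\le\eta=O\Big(\frac{\log d}r\Big)\quad\text{for every unit vector }v.\tag{15}$$

*Many shots.* Refine all POVMs of an $N$-shot protocol to rank one, with outcome vectors $v_1,\dots,v_N$. Let $P_0$ and $P_j$ be the laws of the full transcript under $I/d$ and $\rho_j$. Put $\Lambda_t=\prod_{s\le t}\sqrt{\ell_j(v_s)}$, so that $dP_j/dP_0=\Lambda_N^2$.

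Under $P_0$, the conditional mean of $\ell_j(v_t)$ given the past is 1. Let $e_{j,t}$ be the conditional mean of $(\sqrt{\ell_j(v_t)}-1)^2$. Then
$$\mathbb E[(\Lambda_t-1)^2\mid\text{past}]=(\Lambda_{t-1}-1)^2+\Lambda_{t-1}\,e_{j,t}.$$
Stop at the first time that $|\Lambda_t-1|\ge1/50$. Markov's inequality gives
$$P_0\big[|\Lambda_N-1|\ge1/50\big]\le5000\sum_{t\le N}\mathbb E\,e_{j,t}.$$
By (15), the average of the right side over $j$ is at most $5000N\eta$. Suppose that $N\le cr/\log d$ for a small constant $c$. Then this probability is at most $1/100$ for some $j$, and for that $j$,
$$\mathrm{TV}(P_j,P_0)=\mathbb E_{P_0}(1-\Lambda_N^2)_+\le1/20 .$$
A successful estimator outputs a value above $3/4$ with probability at least $2/3$ under $P_j$, and at most $1/3$ under $P_0$. This contradiction proves the bound for diffuse states.

*Pure states.* We use the permanent argument of [4]. Let $\psi$ be Haar-random in $V_j$. The likelihood ratio of the transcript with respect to $P_0$ is
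$$\frac{d^N\,\mathrm{per}\,(v_s^\dagger\Pi_jv_t)_{s,t}}{R(R+1)\cdots(R+N-1)}\ \ge\ \Big(1-\frac{N^2}R\Big)\prod_t\ell_j(v_t).$$
The inequality holds because the permanent of a positive semidefinite matrix is at least the product of its diagonal entries [17]. So this transcript law is within $N^2/R$ of $P_j$ in total variation. In the same way, the law for a Haar-random state in $\mathbb C^d$ is within $N^2/d$ of $P_0$. For $N\le c\sqrt r$ and large $d$, the two pure ensembles therefore give transcript laws at distance at most $1/10$.

On the first ensemble, $f_O=1$. On the second, $\mathbb Ef_O\le M!\,\mathrm{rank}(O)/d^M\le1/200$, so $f_O\le1/2$ with probability at least $0.99$. A successful estimator would separate the two laws by at least $1/3-1/100$, which is a contradiction. ∎
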